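# Unstable Targets at the GAN-Like Corner of Three-Body Scattering

Claude

*Autonomous unpublished manuscript*

## Abstract

Three-Body Scattering Modeling (TBSM) trains a one-step generator by following a regressed field, called the tracker. Its convergence theory is built around the energy-distance endpoint $\lambda=1$, while its text-to-image model is trained at the GAN-like corner $(\rho,\lambda)=(1,0)$. We show that the stability of the endpoint does not extend to this corner, even for the population flow with an exact tracker. In every sufficiently large dimension $d$, the isotropic Gaussian is a linearly unstable equilibrium, and the number of unstable modes exceeds any fixed power of $d$ as $d\to\infty$. This holds for unit bearings, smoothed bearings and displacement targets. For the two bearing rules and high-dimensional Student-$t$ targets with sufficiently many degrees of freedom, the instability is also nonlinear. Arbitrarily small relative density errors then grow to a fixed energy distance in logarithmic time. The cause is a feedback between the mass and the height of a thin spherical shell, whose normalized determinant tends to $\frac1{16}-\frac\pi{32}<0$.

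## 1 Introduction

One-step generators are often trained by following an auxiliary field that is refitted as the generator moves. For adversarial critics, a basic test of such a scheme is whether a generator that starts near the data law stays near it (Nagarajan & Kolter, 2017; Mescheder et al., 2018).

TBSM (Sun et al., 2026) passes this test at $\lambda=1$, where exact tracking gives a population flow that dissipates the energy distance. Sun et al. also fine-tune a 20-billion-parameter model at $(\rho,\lambda)=(1,0)$. There the repulsive source is dropped, and the tracker is queried at a random point of the *corridor*, the segment from a generated sample to a real one. They relate a variant of this update to a gradient-penalized critic. Their bounds for $\lambda<1$ contain an error of size at least $1-\lambda$, and so leave the stability of this corner open.

> **Problem 1.** *With an exact tracker and an unrestricted generated law, is the data law always stable at the GAN-like corner?*

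We show that it is not. A high-dimensional Gaussian lies near a sphere. To leading order, a perturbation of a given angular frequency moves mass along this sphere and moves the sphere radially. Each motion alone is damped, but at high frequencies their coupling is stronger than the damping.

The results concern continuous-time population dynamics in sufficiently large dimension. We make three contributions.

- **(a) An unstable Gaussian.** The linearized flow has exact positive eigenvalues, with explicit limits as $d\to\infty$ (Theorem 1).
- **(b) Nonlinear escape.** For bearing rules and nearly Gaussian Student-$t$ targets, solutions starting arbitrarily close to the target leave a fixed weak neighborhood of it (Theorem 2).
- **(c) No replacement objective.** For those rules and targets, no discrepancy in a class containing the energy distance, KL and $W_2$ decreases along every solution (Corollary 2).

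## 2 Methodology

### 2.1 The Corridor Flow and Its Linearization

**Population field.** Let $X\sim P$ be generated, $Y\sim Q$ real, and $\alpha$ uniform on $[0,1]$, all independent. The query is $Z=(1-\alpha)X+\alpha Y$. The tracker regresses
$$B=w(|Y-X|)\,(Y-X).$$
The *bearing rules* have $w(D)=1/(D+\varepsilon)$ for a fixed $\varepsilon\ge0$. They give Algorithm 2 of Sun et al. at $(1,0)$, with or without denominator smoothing. The *displacement rule* $w=1$ gives their Algorithm 3.

The exact tracker and the mean velocity of a generated particle are
$$m_P(z)=\mathbb E[B\mid Z=z],\qquad u_P=Km_P,\qquad Km(x)=\mathbb E\,m((1-\alpha)x+\alpha Y).$$
The population flow is
$$\partial_tP_t+\nabla\cdot(P_t\,u_{P_t})=0.\tag{1}$$
If $P=Q$, the *swap* $(X,Y,\alpha)\mapsto(Y,X,1-\alpha)$ preserves the joint law, fixes $Z$ and reverses $B$. Hence $m_Q=0$, and $Q$ is an equilibrium.

**Linearization.** From now on, expectations are taken with $X,Y\sim Q$. For a probability law $P=(1+f)Q$ with $\|f\|_\infty\le\frac12$, Bayes' rule gives
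$$m_P(Z)=\frac{\mathbb E[Bf(X)\mid Z]}{1+\mathbb E[f(X)\mid Z]}.\tag{2}$$
For $g,\nabla g\in L^2(Q)$, the rate of change of $\int g\,dP$ is therefore
$$\int\nabla g\cdot u_P\,dP=\int\mathcal Ag\;d(P-Q)+O(\|f\|_\infty^2),$$
where
$$\mathcal Ag(x)=\mathbb E\big[B\cdot\mathbb E[\nabla g(X)\mid Z]\,\big|\,X=x\big].$$
We call $Q$ *linearly unstable* if $\mathcal Ag=\mu g$ for some such $g\ne0$ and some $\mu>0$. The error $\int g\,d(P_t-Q)$ is then multiplied by $e^{\mu t}$ in the linearized flow.

**Targets.** Let $Q_{d,\nu}$ be the Student-$t$ law on $\mathbb R^d$ with density
$$q(x)\propto(1+d|x|^2/\nu)^{-(d+\nu)/2},$$
and let $Q_{d,\infty}=\mathcal N(0,I/d)$. For $\nu\ge d$ and large $d$, these laws concentrate near the unit sphere.

### 2.2 A Two-Coordinate Model of the Shell

**The limiting chord.** Two independent samples are nearly orthogonal unit vectors. At polar angle $\varphi\in[0,\pi/2]$, the chord between orthogonal unit vectors has radius $T_0=1/(\cos\varphi+\sin\varphi)$. For $j\ge1$, choose $v_j\in C_c^\infty(0,\infty)$ with
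$$v_j(T_0)=\tfrac12(\cos^j\varphi+\sin^j\varphi).$$
This is possible because the right side is a polynomial in $1/T_0$.

**The limit matrix.** Fix a degree $\ell\ge2$. For $\mathbf c=(c_0,c_1)$, put
$$U_0=c_0\,\ell\,(v_{\ell-1}-v_{\ell+1})+c_1v_{\ell+1},\qquad V_0=c_0v_{\ell-1}.\tag{3}$$
Define a $2\times2$ matrix $N_\ell$ by
$$\begin{aligned}
(N_\ell\mathbf c)_0&=\int_0^{\pi/2}\big(U_0\cos^\ell\varphi\;\partial_\varphi T_0-\ell\,T_0V_0\cos^{\ell-1}\varphi\sin\varphi\big)\,d\varphi,\\
(N_\ell\mathbf c)_1&=-U_0(1)-\ell\int_0^{\pi/2}(V_0+T_0V_0'-U_0)\,T_0^2\cos^\ell\varphi\sin\varphi\,d\varphi,
\end{aligned}\tag{4}$$
where $U_0,V_0,V_0'$ are evaluated at $T_0$ inside the integrals. Finally, set
$$w_0=w(\sqrt2),\qquad\theta=-\frac{w'(\sqrt2)}{\sqrt2\,w_0},\qquad M_\ell=w_0\begin{pmatrix}1&0\\-\theta&1\end{pmatrix}N_\ell .$$

> **Proposition 1 (Coupling exceeds damping).** As $\ell\to\infty$, entry by entry,
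> $$N_\ell\sim-\begin{pmatrix}\frac14&\frac14\sqrt{\pi/\ell}\\[2pt]\frac18\sqrt{\pi\ell}&\frac14\end{pmatrix}.$$
> Hence $\det M_\ell<0$ for all $\ell\ge\ell_0$, for some $\ell_0\ge2$. The positive eigenvalue $\mu_\ell$ of $M_\ell$ tends to $\frac14\big(\sqrt{\pi/2}-1\big)w_0\approx0.063\,w_0$.

**Interpretation.** The coordinates $c_0$ and $c_1$ are the value and radial slope of an observable on the shell. They detect excess mass and outward displacement, respectively. The two off-diagonal entries say that a heavy patch is pulled inward and that an inward dent gathers more mass.

## 3 Stability on the Generative Design Map

### 3.1 Linear Instability

The next result turns the limiting eigenvalue into an exact eigenvalue in finite dimension.

> **Theorem 1 (Unstable modes).** Fix a bearing rule or the displacement rule, and a degree $\ell\ge\ell_0$. There are $d_0$ and finite numbers $\nu_0(d)\ge d$ with the following property. Let $d\ge d_0$ and $Q=Q_{d,\nu}$, with $\nu_0(d)\le\nu\le\infty$. Then there are $\mu>0$ and $G\ne0$ such that, for every spherical harmonic $h$ of degree $\ell$,
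> $$g(x)=G(|x|)\,h(x/|x|)\quad\text{satisfies}\quad g,\nabla g\in L^2(Q),\qquad\mathcal Ag=\mu g.$$
> Moreover, $\mu\to\mu_\ell$ as $d\to\infty$, uniformly in $\nu$.

The harmonics of degree $\ell$ span a space of dimension asymptotic to $d^\ell/\ell!$. Since $\ell$ can be any large integer, the number of unstable modes grows faster than every power of $d$.

> **Corollary 1 (Gaussian targets).** In every sufficiently large dimension, all isotropic Gaussians are linearly unstable for unit bearings ($\varepsilon=0$). All nondegenerate Gaussians are linearly unstable for the displacement rule.

Indeed, the unit-bearing flow commutes with translations and dilations, up to a constant rescaling of time. The displacement flow commutes with all invertible affine maps.

### 3.2 Nonlinear Instability

**Formal scope.** A *regular solution* is a weak solution $P_t=(1+f_t)Q$ of (1) for which $t\mapsto f_t$ is continuous into $C_b(\mathbb R^d)$.

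> **Theorem 2 (Escape from the target).** Fix a bearing rule, and let $Q$ and $\mu$ be as in Theorem 1 with $\nu<\infty$. There are $c>0$ and $\psi\in C_c^\infty(\mathbb R^d)$, depending on $Q$ and the rule, with the following property. For every sufficiently small $\eta>0$, there are a law $P_0=(1+f_0)Q$ with $\|f_0\|_\infty\le\eta$ and a time $t_*\le\mu^{-1}\log(1/\eta)$ such that a regular solution from $P_0$ exists on $[0,t_*]$. Every such solution satisfies
> $$\int\psi\,d(P_{t_*}-Q)\ge c,\qquad D_E(P_{t_*},Q)\ge c.$$

Here $D_E^2(P,Q)=-\iint|x-y|\,d(P-Q)(x)\,d(P-Q)(y)$ is the squared energy distance. In particular, $D_E(P_0,Q)=O(\eta)$.

> **Corollary 2 (No Lyapunov discrepancy).** In the setting of Theorem 2, let $\mathcal V\ge0$ be a functional on laws with two properties:
> 1. $\|dP_n/dQ-1\|_\infty\to0$ implies $\mathcal V(P_n)\to0$.
> 2. $\mathcal V(P_n)\to0$ implies $P_n\to Q$ weakly.
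>
> Then no bound $\mathcal V(P_t)\le\omega(\mathcal V(P_0))$, with $\omega$ continuous and $\omega(0)=0$, holds for all regular solutions.

This follows by letting $\eta\to0$. It covers the energy distance, KL divergence, total variation, $W_1$ and $W_2$.

## 4 Discussion

The tracked convergence theorem of Sun et al. bounds the energy distance at time $t$ by a function of its initial value that vanishes at zero. Corollary 2 excludes any such bound for general targets at $(1,0)$, even locally and even if no decay in time is required.

More accurate regression cannot restore the bound, because the tracker in (1) is exact. Smaller steps and larger batches cannot restore it either, because (1) has neither discretization error nor sampling noise.

## 5 Limitations

First, the thresholds $\ell_0,d_0,\nu_0$ and the escape distance $c$ are not explicit. Second, only linear instability is proved for the Gaussian itself and for the displacement rule. Third, we do not describe trajectories after they escape, so an eventual return is not excluded. Finally, a finite generator or tracker may suppress the unstable modes. The theorems make no claim about the short neural fine-tuning run of Sun et al., or about trackers constrained to be gradient fields.

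## 6 Conclusion

At the GAN-like corner the data law is always an equilibrium, but in high dimension it can be unstable for smooth, positive, unimodal targets. A stability guarantee for this population flow must exclude these targets, restrict the perturbations, or change the update.

## Appendix A. Related Work and Positioning

### A.1 Gradient-Penalized Adversarial Training

Mescheder et al. (2018) give a nonconvergence example for unregularized GANs and prove local convergence with zero-centered gradient penalties, under regularity assumptions. Kim et al. (2018) treat general penalty measures, and Thanh-Tung et al. (2019) place the penalty on real-to-generated segments. These methods differentiate a scalar critic at the generated sample. TBSM evaluates a vector field along the corridor, a difference that Sun et al. point out. Our examples show that the resemblance between the objectives does not carry stability with it.

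### A.2 Regressed Fields and Stop-Gradient Dynamics

The displacement tracker is a time-independent flow-matching field. Lee et al. (2026) use fields of this kind to transport a fixed source law, whereas in (1) the source moves and the field is refitted. Nath et al. (2026) prove that certain stop-gradient flow-map updates converge in continuous time but can diverge with finite steps. The instability here is already present in continuous time.

### A.3 Energy-Distance Flows

Chizat et al. (2026) prove local convergence for Riesz-type discrepancies on the torus. Rosenzweig et al. (2026) rule out uniform decay rates and global Polyak–Łojasiewicz inequalities for energy kernels. Those flows dissipate the discrepancy, so their target remains stable in it.

The general tools used below are classical. They include the determinant method for finite-rank perturbations (Kato, 1966) and the bootstrap from linear to nonlinear instability (Guo & Strauss, 1995).

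## Appendix B. Derivation and Theoretical Foundations

In B.1–B.4, constants do not depend on $d$ or $\nu$. The notation $o(1)$ refers to $d\to\infty$ with $\ell$ fixed, uniformly in $\nu\ge\nu_0(d)$. The threshold $\nu_0(d)\ge d$ is chosen in Lemma 3.

### B.1 Radial Estimates

Write $a=1-\alpha$, $R=|X|$, $S=|Y|$, $T=|Z|$ and $D=|Y-X|$. Let $\Theta$ be the angle between $X$ and $Y$, and $\varphi$ the angle between $X$ and $Z$. The variables $R,S,\Theta,\alpha$ are independent. A dot denotes $\partial_\alpha$. On the limiting chord, $T_0=\sqrt{a^2+\alpha^2}$.

Put $r_\wedge=\min(r,1)$ and $r_\vee=\max(r,1)$. For a function $F$ on $(0,\infty)$, define
$$\|F\|_*^4=\mathbb E[R_\wedge F(R)^4],\qquad\|F\|_T^4=\mathbb E F(T)^4,\qquad\mathcal HF(r)=\mathbb E[F(R)\mid R>r].$$

The density $\chi$ of $\log R$ satisfies
$$(\log\chi)'(s)=\frac{d\,(1-e^{2s})}{1+de^{2s}/\nu}.$$
This derivative is decreasing, is comparable to $-d\cdot s$ on $[-1,1]$, and has modulus at most $de^{2s}$ for $s\ge0$. So $\chi$ is log-concave, $\chi(0)\asymp\sqrt d$, and $\mathbb P(R>1)\ge c$.

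Let $\mathbb P_\tau$ denote conditioning on $R>\tau$, and let $\chi_\tau$ be the resulting density of $\log R$. Log-concave densities have monotone hazard rates in both directions. Together with the derivative bound, this gives
$$\mathbb P_\tau\big(|\log(R/\tau_\vee)|>s\big)\le Ce^{-cs\sqrt d},\qquad\sup\chi_\tau\le Cd\,\tau_\vee^2\qquad(\tau\ge0).\tag{5}$$

The variable $\sqrt d\cos\Theta$ is uniformly sub-Gaussian, and $\mathbb ER^2=1+2/(\nu-2)$. Hence $\xi=(R^2-1,S^2-1,\cos\Theta)$ has mean $O(1/d)$, and each fixed $L^k$ norm of $\xi$ is $O(d^{-1/2})$.

We write $\Omega$ for any variable of the form $C(S+1/S+1/\sin\Theta+\sqrt d\,|\cos\Theta|)^C$. It is independent of $(R,\alpha)$, and each fixed moment is bounded for large $d$.

Hölder's inequality gives the first bound below:
$$\sup_{0\le\tau\le1}\mathcal H(|F|^3)(\tau)\le C\|F\|_*^3,\qquad\big\|\mathcal H(|F|^3)^{1/3}\big\|_*\le C\|F\|_*.\tag{6}$$
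For the second, use the variable $s=\mathbb P(R>r)$, in which $\mathcal HF=s^{-1}\int_0^sF$. Hardy's inequality says that this operator is bounded on $L^{4/3}$. Apply it to $|F|^3\mathbf 1_{r>1}$, and use the first bound for $r\le1$.

Let $\mathcal X$ be the space of locally absolutely continuous $G$ on $(0,\infty)$ with $\|G'\|_*<\infty$. Set
$$c_0(G)=\mathbb E[G(R)/R],\qquad c_1(G)=\mathbb EG'(R),\qquad\|G\|=|c_0(G)|+\|G'\|_*.$$

> **Lemma 1 (Thin-shell Poincaré inequality).** For large $d$, the map $G\mapsto(c_0(G),G')$ identifies $\mathcal X$ with $\mathbb R\oplus\{F:\|F\|_*<\infty\}$, and
> $$\|G/r-c_0(G)\|_*\le Cd^{-1/2}\|G\|.$$

*Proof.* The weight $\omega(s)=\min(e^s,1)e^{-4s}\chi(s)$ is log-concave, has bounded mass, and satisfies $\omega(0)\asymp\sqrt d$. Its tail integral beyond $s$, away from $0$, is therefore at most $Cd^{-1/2}\omega(s)$. For $\tilde G(s)=G(e^s)-G(1)$, Fubini's theorem gives
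$$\int\tilde G^4\omega\le Cd^{-1/2}\int|\tilde G|^3|\tilde G'|\,\omega.$$
Truncation and Hölder's inequality yield $\|(G-G(1))/r\|_*\le Cd^{-1/2}\|G'\|_*$. Also $\|1/r-1\|_*\le Cd^{-1/2}$. Thus both $G/r$ and its mean $c_0(G)$ are within $Cd^{-1/2}(|G(1)|+\|G'\|_*)$ of $G(1)$. Both claims follow. ∎

### B.2 Conditioning on the Query

Fix $\tau_0\in(2^{-1/2},1)$. If the segment from $X$ to $Y$ enters the centered ball of radius $\tau$ from outside, let $\alpha_\tau$ and $\varphi_\tau$ be the values of $\alpha$ and $\varphi$ at entry. Let $\bar\alpha_\tau,\bar\varphi_\tau$ be these values for the limiting chord when $\tau_0\le\tau<1$. Set both to zero when $\tau\ge1$.

> **Lemma 2 (Outer queries).** For $\tau\ge\tau_0$ there is a weight $\Gamma_\tau\ge0$, vanishing when there is no entry, such that
> $$\mathbb E[\Xi(R,S,\Theta,\alpha)\mid T=\tau]=\tfrac12\,\mathbb E_\tau\big[\Gamma_\tau\{\Xi(R,S,\Theta,\alpha_\tau)+\Xi(S,R,\Theta,1-\alpha_\tau)\}\big]$$
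> for every integrable $\Xi$. Uniformly in $\tau\ge\tau_0$, we have $\Gamma_\tau\to1$ in $L^{3/2}(\mathbb P_\tau)$, and $(\alpha_\tau-\bar\alpha_\tau,\varphi_\tau-\bar\varphi_\tau)\to0$ in $\mathbb P_\tau$-probability.

*Proof.* Let $\Delta$ be the distance from the origin to the line $XY$. The function $\alpha\mapsto T$ is convex, and $|\dot T|=D\sqrt{1-\Delta^2/T^2}$. Change variables from $\alpha$ to $T$ on the decreasing branch, and use the swap on the increasing branch. This proves the formula with
$$\Gamma_\tau=\gamma/\mathbb E_\tau\gamma,\qquad\gamma=\mathbf 1_{\rm entry}\,(\tau/D)(1-\Delta^2/\tau^2)^{-1/2}.$$

By (5), $(R/\tau_\vee,S,\Theta)\to(1,1,\pi/2)$ in probability, uniformly in $\tau$. The limiting segment reaches radius $\Delta\le\tau/(\sqrt2\tau_0)<\tau$, so entry is transversal. After division by $\tau_\vee$, the limiting triangles form a compact family. Hence $\alpha_\tau,\varphi_\tau,\gamma$ converge uniformly in probability, and the limit of $\gamma$ is bounded above and away from zero.

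It remains to show that $\gamma^{3/2}$ is uniformly integrable. Fix $\kappa\in(1/(\sqrt2\tau_0),1)$. Since $D\ge R\sin\Theta$, we have $\gamma\le C/\sin\Theta$ when $\Delta\le\kappa\tau$. Moreover,
$$\mathbb P_\tau(\Delta>\kappa\tau)\le C(2\tau_\vee)^{-c\sqrt d}.$$
For $\tau\le4$ this follows from concentration. For $\tau>4$, the event forces $S\ge\Delta>\tau/2$, and (5) applies.

Given $\Theta$, the distance $\Delta$ is homogeneous of degree one in $(R,S)$. The conditional density of $\log\Delta$ is therefore at most
$$\int\sup_s\chi_\tau(s)\chi(s-y)\,dy\le\tfrac12\big(\mathrm{TV}(\chi_\tau)+\mathrm{TV}(\chi)\big)\le Cd\,\tau_\vee^2.$$
Here we bounded the supremum by half the total variation in $s$, and then used unimodality and (5). The singularity $(1-\Delta^2/\tau^2)^{-7/8}$ is integrable, so $\mathbb E_\tau\gamma^{7/4}\le Cd\tau_\vee^2$. Hölder's inequality now gives
$$\mathbb E_\tau[\gamma^{3/2};\Delta>\kappa\tau]\le C(d\tau_\vee^2)^{6/7}(2\tau_\vee)^{-c\sqrt d/7},$$
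which tends to zero uniformly in $\tau$. ∎

> **Lemma 3 (Inner queries).** Let $q_Z$ be the density of $Z$. There are finite $\nu_0(d)\ge d$ such that, uniformly in $|z|\le0.9$ and $\nu\ge\nu_0(d)$,
> $$\frac{q(z)}{q_Z(z)}=o(1),\qquad\mathbb E[R^{-1/2}\mid Z=z]\le C,\qquad\mathbb E[\min(1,|R-S|)\mid Z=z]=o(1).$$

*Proof.* First let $\nu=\infty$. The posterior density of $\alpha$ is proportional to
$$\exp\big[-\tfrac d2\big(\log T_0^2+|z|^2/T_0^2\big)\big].$$
As a function of $T_0\in[2^{-1/2},1]$, the exponent has a unique maximum at $\max(|z|,2^{-1/2})\le0.9$. By compactness, the posterior density is exponentially small when $T_0$ is outside a fixed neighborhood of this value, uniformly in $z$. In particular it is exponentially small near $\alpha=0$. Its value at $\alpha=0$ is $q(z)/q_Z(z)$, which proves the first claim.

Given $(z,\alpha)$, we can write
$$X=az/T_0^2+\alpha W/T_0,\qquad Y=\alpha z/T_0^2-aW/T_0,\qquad W\sim\mathcal N(0,I/d).$$
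The convolution of two radially decreasing functions is largest at the origin, so $\mathbb E[R^{-1/2}\mid z,\alpha]\le C\alpha^{-1/2}$. This proves the second claim. For the third, use
$$R^2-S^2=\frac{a-\alpha}{T_0^2}\Big(\frac{|z|^2}{T_0^2}-|W|^2\Big)+\frac{4a\alpha}{T_0^3}\,z\cdot W.$$
At the maximizer, either $a=\alpha$ or $T_0=|z|$. So this difference tends to zero in posterior probability, uniformly in $z$.

Now fix $d$ and let $\nu\to\infty$. Then $q$ converges to the Gaussian density in $L^1\cap L^\infty$. For $\alpha\le\frac12$, the unnormalized posterior density $a^{-d}q(y)q((z-\alpha y)/a)$ converges in $L^1(dy)\cap L^\infty(dy)$, uniformly in $(z,\alpha)$. The functions $|y|^{-1/2}$ and $|z-\alpha y|^{-1/2}$ have norm $O(\alpha^{-1/2})$ in $L^1+L^\infty$. Using the swap for $\alpha>\frac12$, all three quantities converge uniformly on $|z|\le0.9$. Choose $\nu_0(d)$ so that, beyond it, they are within $1/d$ of their Gaussian values. ∎

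Define $\mathcal C_jF(\tau)=\mathbb E[F(R)\cos^j\varphi\mid T=\tau]$.

> **Lemma 4 (The tracker along the corridor and on the shell).** We have $\|\mathcal C_0F\|_T+\|\mathcal C_0F\|_*\le C\|F\|_*$. For fixed $j\ge1$, uniformly in $F$:
>
> (i) $\|\mathcal C_jF-\frac12\mathcal HF\|_*\le o(1)\|F\|_*$.
>
> (ii) $\|\mathcal C_jF-v_j\,\mathbb EF(R)\|_T\le o(1)\|F\|_*$.
>
> (iii) $\|\mathcal C_j1-v_j\|_T=o(d^{-1/2})$.

*Proof.* Lemma 2 and Hölder's inequality give, for $j\ge0$ and uniformly in $\tau\ge\tau_0$,
$$\mathcal C_jF(\tau)=\tfrac12\cos^j\bar\varphi_\tau\;\mathcal HF(\tau)+\tfrac12\sin^j\bar\varphi_\tau\;\mathbb EF(R)+o(1)\big[\mathcal H(|F|^3)(\tau)^{1/3}+\|F\|_*\big].\tag{7}$$
With Lemma 3, this shows that $\mathbb E[R_\wedge^{-1/2}\mid T]\le C$ everywhere. Two more applications of Hölder's inequality give, for any event $E$,
$$\big|\mathbb E[F(R)\mathbf 1_E\mid T]\big|^4\le C\,\mathbb E[R_\wedge F(R)^4\mathbf 1_E\mid T]\;\mathbb P(E\mid T).\tag{8}$$
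In particular, $\|\mathcal C_0|F|\|_T\le C\|F\|_*$.

*(i)* On $\tau\le0.9$, the bound $q/q_Z=o(1)$ makes the $\|\cdot\|_*$ norm of $\mathcal C_jF$ at most $o(1)\|F\|_*$. The same holds for $\mathcal HF$, by (6) and $\mathbb P(R\le0.9)\to0$.

On $\tau>0.9$, use (7) and (6). The angle $\bar\varphi_\tau$ vanishes for $\tau\ge1$. For $\tau<1$ it is $O(1-\tau)$, and there $|\mathcal HF|\le C\|F\|_*$. Since $R\to1$, this proves (i). The same splitting bounds $\|\mathcal C_0F\|_*$.

*(ii)* Fix a small $\delta>0$ and let $I_\delta=[2^{-1/2}+\delta,1-\delta]$. On $I_\delta$ we have $\mathcal HF=\mathbb EF(R)+o(1)\|F\|_*$, so (7) gives the claim uniformly there. Cover the event $\{T\notin I_\delta\}$ by
$$E_1=\{|S-1|+|\cos\Theta|>\delta/10\}\cup\{T_0\notin I_{2\delta}\},\qquad E_2=\{T\notin I_\delta\}\setminus E_1.$$
The event $E_1$ is independent of $R$ and has probability at most $C\sqrt\delta+o(1)$.

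We claim that $\sup_\tau\mathbb P(E_2\mid T=\tau)\to0$. On $E_2$ we have $|T-T_0|>\delta$, which forces $|R-S|>\delta/10$. For $\tau<2^{-1/2}+\delta$, the claim thus follows from Lemma 3. For $\tau>1-\delta$, Lemma 2 shows that $T_0$ concentrates at $\tau_\wedge$, whereas $E_2$ requires $T_0\le1-2\delta$.

Apply (8) to $|F|$ and each of the two events. The norm of $\mathcal C_jF$ off $I_\delta$ is at most $(C\delta^{1/8}+o(1))\|F\|_*$. The same bound holds for $v_j\mathbb EF(R)$, because $\mathbb P(T\notin I_\delta)\le C\sqrt\delta+o(1)$. Let $\delta\to0$.

*(iii)* By the swap, $(\mathcal C_j1-v_j)(T)=\mathbb E[\Xi\mid T]$, where
$$\Xi=\tfrac12\big(\cos^j\varphi+\cos^j(\Theta-\varphi)\big)-v_j(T).$$
As a function of $(\xi,\alpha)$, this is bounded, is smooth near $\xi=0$, and vanishes at $\xi=0$. Hence $\Xi=k(\alpha)\cdot\xi+O(|\xi|^2)$ with $k$ continuous. The remainder contributes $O(1/d)$.

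For $\tau\in I_\delta$ we have $\mathbb E_\tau\xi=O(1/d)$, so Lemma 2 gives $\mathbb E[k(\alpha)\cdot\xi\mid T=\tau]=o(d^{-1/2})$. Off $I_\delta$, the linear term contributes at most $C\|\xi\|_{L^8}\mathbb P(T\notin I_\delta)^{1/8}$. Let $\delta\to0$ again. ∎

### B.3 Reduction to Two Coordinates

**Harmonic sectors.** Write $\hat x=x/|x|$. Let $p_k$ be the Gegenbauer polynomial of degree $k$ for the unit sphere in $\mathbb R^d$, normalized by $p_k(1)=1$. Its coefficients differ from those of $s^k$ by $O(1/d)$. The Funk–Hecke formula states that the average of a degree-$k$ harmonic over the directions at angle $\varphi$ from $\hat z$ is $p_k(\cos\varphi)$ times its value at $\hat z$.

Let $g=G(r)h(\hat x)$ with $G\in\mathcal X$ and $h$ of degree $\ell$. Then $\nabla g=G'h\hat x+(G/r)\nabla_{\mathbb S}h$, where $\nabla_{\mathbb S}$ is the spherical gradient. The fields
$$\nabla_{\mathbb S}h+\ell h\hat x\qquad\text{and}\qquad(d+\ell-2)h\hat x-\nabla_{\mathbb S}h$$
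have harmonic components of degrees $\ell-1$ and $\ell+1$. Given $(Z,R,\varphi)$, the direction $\hat X$ is uniform at angle $\varphi$ from $\hat Z$. Applying Funk–Hecke to the two fields gives
$$\mathbb E[\nabla g(X)\mid Z]=U(T)\,h(\hat Z)\hat Z+V(T)\,\nabla_{\mathbb S}h(\hat Z).$$
With $n=d+2\ell-2$ and $p_\pm=p_{\ell\pm1}(\cos\varphi)$, the coefficients are
$$\begin{aligned}
U&=\mathbb E\Big[G'(R)\big(p_++\tfrac\ell n(p_--p_+)\big)+\tfrac{G(R)}R\,\tfrac{\ell(n-\ell)}n(p_--p_+)\,\Big|\,T\Big],\\
V&=\mathbb E\Big[G'(R)\,\tfrac1n(p_--p_+)+\tfrac{G(R)}R\big(p_--\tfrac\ell n(p_--p_+)\big)\,\Big|\,T\Big].
\end{aligned}$$
Up to errors bounded by $Cd^{-1}\mathcal C_0(|G'|+|G|/r)$, these are
$$U=\mathcal C_{\ell+1}G'+\ell(\mathcal C_{\ell-1}-\mathcal C_{\ell+1})(G/r),\qquad V=\mathcal C_{\ell-1}(G/r).$$

Define $U_0,V_0$ by (3) with $\mathbf c=\mathbf c(G)=(c_0(G),c_1(G))$. Lemma 4 gives, uniformly over $\|G\|\le1$,
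$$\|U-\tfrac12\mathcal HG'\|_*=o(1),\qquad\|U-U_0\|_T=o(1),\qquad\|V-V_0\|_T=o(d^{-1/2}).\tag{9}$$
For the last bound, apply (iii) to the constant $c_0$ and (ii) to $G/r-c_0$. The latter function has mean zero and norm $O(d^{-1/2})$ by Lemma 1.

**Averaging along the corridor.** Put $p=p_\ell$ and $Y_\perp=S\sin\Theta$. Given $R=r$, we have $\sin\varphi=\alpha Y_\perp/T$ and $\dot\varphi=rY_\perp/T^2$. Since $Y-X=\dot Z$,
$$(Y-X)\cdot\mathbb E[\nabla g(X)\mid Z]=U(T)\,\dot T\,h(\hat Z)+T\,V(T)\,\partial_\alpha h(\hat Z).$$
Averaging over rotations that fix $x$ gives $\mathcal Ag(x)=h(\hat x)\,\mathcal B(U,V)(|x|)$, where
$$\mathcal B(U,V)(r)=\mathbb E\Big[w(D)\Big(U(T)\,p(\cos\varphi)\,\dot T-V(T)\,p'(\cos\varphi)\frac{\alpha rY_\perp^2}{T^2}\Big)\,\Big|\,R=r\Big].\tag{10}$$
We write $\mathcal AG=\mathcal B(U,V)$. This radial operator does not depend on the choice of $h$.

Let $\bar w(r)=\mathbb E[w(D)\mid R=r]$. Since $D\ge\max(r,S)\sin\Theta$, we have $w(D)\le\Omega$. Hence $0\le\bar w\le C$ and $\|\bar w-w_0\|_*=o(1)$.

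> **Lemma 5 (Differentiating the corridor average).** If $\|U\|_*$, $\|U\|_T$ and $\|V\|_T$ are finite, then $\mathcal B(U,V)\in\mathcal X$ and
> $$|c_0(\mathcal B(U,V))|+\|\mathcal B(U,V)'+\bar wU\|_*\le C\|U\|_T+C\sqrt d\,\|V\|_T.$$

*Proof.* Both $|\dot T|$ and $T\dot\varphi$ are at most $D$. So the integrand in (10) is at most $CDw(D)(|U|+|V|)$ in modulus, which gives
$$\mathbb E|\mathcal B(U,V)(R)/R|\le C(\|U\|_T+\|V\|_T).$$
By density, it suffices to bound the derivative for $U,V\in C_c^\infty(0,\infty)$.

For the $U$ term, parametrize the segment by its angle:
$$\frac1T=\frac{\sin(\Theta-\varphi)}{r\sin\Theta}+\frac{\sin\varphi}{S\sin\Theta}.$$
At fixed $\varphi$ this gives $\partial_rT=aT/r$. If $\tilde U'=U$, then
$$\int_0^1U(T)\,p(\cos\varphi)\,\dot T\,d\alpha=\tilde U(S)\,p(\cos\Theta)-\tilde U(r)-\int_0^\Theta\tilde U(T)\,\partial_\varphi[p(\cos\varphi)]\,d\varphi.\tag{11}$$
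Differentiate this in $r$ and change variables back to $\alpha$.

For the $V$ term, let $Y_1=Y\cdot\hat x$. On functions of $Z$ we have $\partial_r=(a/\alpha)\partial_{Y_1}$. Apply this to $V(T)p'(\cos\varphi)/T^2$ and integrate by parts in $Y_1$.

Write $w_r=\partial_r[w(D)]=-\partial_{Y_1}[w(D)]$. The two computations give
$$\mathcal B(U,V)'(r)=-\bar w(r)U(r)+\mathbb E[\kappa_1U(T)+\kappa_2V(T)\mid R=r],$$
where, with $p$ and $p'$ evaluated at $\cos\varphi$,
$$\kappa_1=w_r\,p\,\dot T+w\,p'\,\frac{a\alpha Y_\perp^2}{T^2},\qquad
\kappa_2=-p'\,\frac{Y_\perp^2}{T^2}\big(\alpha w+rw_r-arw\,\partial_{Y_1}\log q(Y)\big).$$

We have $|w_r|\le w/D$ and $|\partial_{Y_1}\log q|\le2d|Y_1|\le\sqrt d\,\Omega$. Also $T\ge\max(ar,\alpha S)\sin\Theta$ and $ar+\alpha\ge\max(\alpha,r_\wedge)$. With the lower bound on $D$, these imply
$$|\kappa_1|+d^{-1/2}|\kappa_2|\le\frac{\Omega}{\alpha+r_\wedge}.$$
If $|\kappa|$ obeys this bound, then $\mathbb E[|\kappa|^{4/3}\mid R=r]\le Cr_\wedge^{-1/3}$. Hölder's inequality gives
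$$r_\wedge\big|\mathbb E[\kappa F(T)\mid R=r]\big|^4\le C\,\mathbb E[F(T)^4\mid R=r].$$
Averaging over $r$ completes the proof. ∎

In the coordinates of Lemma 1, define $\mathcal D(c_0,F)=(0,-\frac12\bar w\,\mathcal HF)$. Let $\iota(y_0,y_1)$ be the element of $\mathcal X$ with $c_0=y_0$ and $G'\equiv y_1$. Put $\Lambda=\operatorname{diag}(0,-w_0/2)$.

> **Proposition 2 (Operator-norm reduction).** For large $d$, the operator $\mathcal A$ is bounded on $\mathcal X$, and
> $$\big\|\mathcal A-\mathcal D-\iota\,(M_\ell-\Lambda)\,\mathbf c\big\|_{\mathcal X\to\mathcal X}=o(1).$$

*Proof.* Let $\|G\|\le1$, and split $\mathcal AG=\mathcal B(U_0,V_0)+\mathcal B(U-U_0,V-V_0)$.

Since $U_0(1)=c_1/2$, we have $\|U_0-c_1/2\|_*=o(1)$. By (9) and Lemma 5, the second term has coordinates
$$\big(0,\;-\tfrac12\bar w\,\mathcal HG'+\tfrac12w_0c_1\big)+o(1).$$
It therefore equals $\mathcal DG-\iota\Lambda\mathbf c(G)+o(1)$.

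In the first term, $U_0$ and $V_0$ vanish near zero. The integrand of (10) and its $r$-derivative are thus bounded by $\Omega\,r_\vee^C$. They are continuous at $(r,S,\Theta)=(1,1,\pi/2)$, uniformly in $\alpha$ and $d$.

Let $J(r)$ be the $\alpha$-integral of the inner bracket in (10), with $(U_0,V_0)$, $S=1$, $\Theta=\pi/2$ and $p(s)=s^\ell$. By concentration, the two coordinates of $\mathcal B(U_0,V_0)$ are within $o(1)$ of the value and the derivative of $w(\sqrt{1+r^2})J(r)$ at $r=1$. Parametrizing by $\varphi$ and using (11), with $\partial_rT=T_0^2\cos\varphi$ at $r=1$, gives $(J(1),J'(1))=N_\ell\mathbf c(G)$. Hence $\mathcal B(U_0,V_0)=\iota M_\ell\mathbf c(G)+o(1)$. ∎

### B.4 The Positive Eigenvalue

*Proof of Proposition 1.* We have $\partial_\varphi T_0=(\sin\varphi-\cos\varphi)T_0^2$ and
$$v_j'(T_0)=\frac{j\cos\varphi\sin\varphi}{2T_0^2}\cdot\frac{\cos^{j-2}\varphi-\sin^{j-2}\varphi}{\cos\varphi-\sin\varphi}.$$
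Substitute $\varphi=y/\sqrt\ell$ in (4). Then $T_0\to1$, $\partial_\varphi T_0\to-1$, and
$$v_{\ell\pm1}\to\tfrac12e^{-y^2/2},\qquad\ell(v_{\ell-1}-v_{\ell+1})\to\tfrac12y^2e^{-y^2/2},\qquad\ell^{-1/2}v_{\ell-1}'\to\tfrac12ye^{-y^2/2}.$$
These quantities are bounded by a fixed polynomial in $y$. This is immediate for $\varphi\le\pi/8$, and elsewhere they are $O(\ell^2)=O(y^4)$. Since $\cos^{\ell-1}\varphi\le e^{-y^2/4}$, dominated convergence applies. The entries $n_{ij}$ of $N_\ell$ satisfy
$$n_{00}\to-\tfrac12\int_0^\infty ye^{-y^2}dy=-\tfrac14,\qquad\sqrt\ell\,n_{01}\to-\tfrac12\int_0^\infty e^{-y^2}dy=-\tfrac{\sqrt\pi}4,$$
$$\frac{n_{10}}{\sqrt\ell}\to-\tfrac12\int_0^\infty y^2e^{-y^2}dy=-\tfrac{\sqrt\pi}8,\qquad n_{11}\to-\tfrac12+\tfrac12\int_0^\infty ye^{-y^2}dy=-\tfrac14.$$
Hence $\operatorname{tr}M_\ell\to-w_0/2$ and $\det M_\ell\to w_0^2(\frac1{16}-\frac\pi{32})$. The eigenvalues tend to $w_0(-\frac14\pm\sqrt{\pi/32})$. ∎

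*Proof of Theorem 1.* We first show that $(\mu-\mathcal D)^{-1}$ is bounded uniformly in $d$, for $\mu$ in compact subsets of $(0,\infty)$. We must solve $\mu F+\frac12\bar w\,\mathcal HF=F_1$. In the variable $s=\mathbb P(R>r)$, with $H(s)=\int_0^sF$, this reads
$$\mu H'+\frac{\bar w}{2s}H=F_1,\qquad H(0)=0.$$
Because $\bar w\ge0$, the unique solution is
$$H(s)=\frac1\mu\int_0^s\exp\Big(-\int_{s'}^s\frac{\bar w(s'')}{2\mu s''}\,ds''\Big)F_1(s')\,ds'.$$
Thus $|\mathcal HF|\le\mu^{-1}\mathcal H|F_1|$, and (6) gives $\|F\|_*\le C\|F_1\|_*$.

Set $\mathcal D_1=\mathcal A-\iota(M_\ell-\Lambda)\mathbf c$. By Proposition 2, $\mathcal D_1=\mathcal D+o(1)$, so $(\mu-\mathcal D_1)^{-1}$ is also uniformly bounded. We have $\mathcal D_1\iota=\iota\Lambda+o(1)$ and $\mathbf c\,\iota=I$. Therefore
$$\det\big(I-(M_\ell-\Lambda)\,\mathbf c\,(\mu-\mathcal D_1)^{-1}\iota\big)\longrightarrow\frac{\det(\mu-M_\ell)}{\mu(\mu+w_0/2)},$$
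locally uniformly in $\mu>0$.

The left side is real and continuous in $\mu$, and its limit changes sign at $\mu_\ell$. For large $d$ it therefore vanishes at some $\mu=\mu_\ell+o(1)$. Take $y\ne0$ in the kernel of the matrix, and put $G=(\mu-\mathcal D_1)^{-1}\iota y\neq0$. Then
$$(\mu-\mathcal A)G=\iota\big(y-(M_\ell-\Lambda)\mathbf c(G)\big)=0.$$
Finally, $G'(R)$ and $G(R)/R$ lie in $L^3$ by (6) and Lemma 1, and $R\in L^6$. So $g,\nabla g\in L^2(Q)$. ∎

### B.5 From Linear to Nonlinear Instability

Fix a bearing rule and a target from Theorem 1 with $\nu<\infty$. Constants may now depend on these choices. Hölder norms are global and include the supremum norm. The score $\nabla\log q$ is bounded and Lipschitz, and it vanishes at infinity. Define
$$\operatorname{div}_Qu=\nabla\cdot u+u\cdot\nabla\log q,\qquad\mathcal Sf=K\big(\mathbb E[Bf(X)\mid Z=\cdot\,]\big),\qquad\mathcal Lf=-\operatorname{div}_Q\mathcal Sf.$$

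> **Lemma 6 (Smoothing and compactness).** We have $\|\mathcal Sf\|_{C^{1,1/2}}\le C\|f\|_\infty$. If $P=(1+f)Q$ with $\|f\|_\infty\le\frac12$, then $\|u_P-\mathcal Sf\|_{C^{1,1/2}}\le C\|f\|_\infty^2$. The operator $\mathcal L$ maps $C_b$ boundedly into $C^{1/2}$ and is compact on $C_b$.

*Proof.* **Posterior bounds.** Put $\langle F\rangle_{\alpha,z}=\alpha^{-d}\int F(x,y)q(x)q(y)\,dx$, where $ax+\alpha y=z$. We claim that
$$\big\langle1+|x-y|^{-1}+\min(|x|,|y|)\big\rangle_{\alpha,z}\le Cq(z),\qquad q_Z(z)=\int_0^1\langle1\rangle_{\alpha,z}\,d\alpha\ge c\,q(z).\tag{12}$$
For the upper bound, assume $\alpha\le\frac12$ by symmetry, and note that $|x-y|\ge\max(|x-z|,|y-z|)$. Where $|z|\le1$ or $|x|\ge|z|/2$, use $q(x)\le Cq(z)$ and integrate in $y$. Elsewhere $|y|\ge|z|/(2\alpha)$, so $q(y)\le C\alpha^dq(z)$, and we integrate in $x$. For the lower bound, restrict to $\alpha\le\frac12$ and $|y|\le1$.

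**Smoothing.** Let $F$ be $1$, $f(x)$ or $f(x)B$. Differentiating $\langle F\rangle_{\alpha,z}$ in $z$ at fixed $x$ does not differentiate $f$. Since $|\nabla_yB|\le C/|x-y|$, (12) bounds this derivative by $C\|F\|_\infty q(z)/\alpha$.

Now $\int_0^1\min(1,s/\alpha)\,d\alpha\le2\sqrt s$. It follows that $\mathbb E[f(X)\mid Z=\cdot\,]$ and $\mathbb E[Bf(X)\mid Z=\cdot\,]$ have $C^{1/2}$ norms at most $C\|f\|_\infty$.

For $K_\alpha m(x)=\mathbb E\,m(ax+\alpha Y)$ with $\alpha$ fixed, and $k=1,2$,
$$\nabla^kK_\alpha m(x)=\Big(-\frac a\alpha\Big)^k\int\big(m(ax+\alpha y)-m(ax)\big)\nabla^kq(y)\,dy=O(\alpha^{1/2-k})\|m\|_{C^{1/2}}.$$
Since $\int_0^1\min(\alpha^{-1/2},s\alpha^{-3/2})\,d\alpha\le4\sqrt s$, the operator $K$ maps $C^{1/2}$ boundedly into $C^{1,1/2}$. With (2), this proves every claim except compactness.

**Decay at infinity.** Let $\|f\|_\infty\le1$, $m=\mathbb E[Bf(X)\mid Z=\cdot\,]$ and $u=Km$. Integration by parts in $\alpha$ and in $y$ gives
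$$x\cdot\nabla u=m-u-\int_0^1\frac a\alpha\int\big(m(ax+\alpha y)-m(ax)\big)\,\nabla\cdot(yq(y))\,dy\,d\alpha=O(1).$$
So the radial derivative of $u$ vanishes at infinity.

Next, the exterior products $Z\wedge B$, $X\wedge B$ and $Y\wedge B$ coincide, so (12) gives $|z\wedge m(z)|\le C$. Writing $x=(Z-\alpha Y)/a$, we obtain $|x\wedge K_\alpha m(x)|\le C\min(|x|,1/a)$. Hence $|x\wedge u(x)|\le C\log(2+|x|)$.

On the unit ball around a distant point $x_0$, the components of $u$ orthogonal to $x_0$ are therefore uniformly small. Their gradients are also small, by interpolation with the $C^{1,1/2}$ bound. Thus $\mathcal Lf(x)\to0$ as $|x|\to\infty$, uniformly in $f$. The Arzelà–Ascoli theorem gives compactness. ∎

*Proof of Theorem 2.* **A leading mode.** Let $g\neq0$ be an eigenfunction from Theorem 1. For every $f\in C_b$,
$$\int g\,\mathcal Lf\,dQ=\int\nabla g\cdot\mathcal Sf\,dQ=\int f\,\mathcal Ag\,dQ=\mu\int fg\,dQ.$$
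Cutoffs at zero and at infinity justify the integration by parts, because $g/|x|\in L^1(Q)$. So $\mu-\mathcal L$ is not surjective.

By compactness, $\mathcal L$ has an eigenvalue $\zeta$ whose real part $\sigma\ge\mu$ is maximal in its spectrum. In particular, $\|e^{t\mathcal L}\|\le Ce^{5\sigma t/4}$ for $t\ge0$. A corresponding complex eigenfunction $f_*=\zeta^{-1}\mathcal Lf_*$ lies in $C^{1/2}$, vanishes at infinity, and has $Q$-mean zero. Normalize it so that $\|f_*\|_\infty=f_*(x_0)=1$ for some $x_0$.

**Solutions.** While $\|f_t\|_\infty\le\frac12$, the velocity $u_t=u_{P_t}$ is bounded and Lipschitz. A weak solution with such a velocity is the pushforward of $P_0$ by its flow $\Phi_t$ (Ambrosio et al., 2008, §8.1). Therefore
$$\log(1+f_t)\circ\Phi_t=\log(1+f_0)-\int_0^t(\operatorname{div}_Qu_s)\circ\Phi_s\,ds.\tag{13}$$
If also $\int_0^t\|f_s\|_\infty ds\le1$, the flow is uniformly bi-Lipschitz, and Lemma 6 gives
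$$\|f_t\|_{C^{1/2}}\le C\Big(\|f_0\|_{C^{1/2}}+\int_0^t\|f_s\|_\infty\,ds\Big).\tag{14}$$

To construct a solution from $f_0\in C^{1/2}$ with $\|f_0\|_\infty\le\frac14$, freeze the velocity on each interval of a time grid. By (13), these approximations satisfy $\|f_t\|_\infty\le\frac12$ for a time independent of $f_0$ and of the grid. They are also Hölder in space and time, uniformly in the grid. A subsequence converges locally uniformly, and its velocities converge by (2) and dominated convergence. The limit is a regular solution. It can be continued as long as $\|f_t\|_\infty\le\frac14$.

**Bootstrap.** Fix a small $\delta\le\min(1/8,\sigma/2)$. For $\eta<\delta$, set
$$t_*=\sigma^{-1}\log(\delta/\eta),\qquad\eta_t=\eta e^{\sigma t},\qquad f_t^{\rm lin}=\delta\operatorname{Re}\big(e^{\zeta(t-t_*)}f_*\big),\qquad f_0=f_0^{\rm lin}.$$
Then $f_t^{\rm lin}=e^{t\mathcal L}f_0$ and $\|f_t^{\rm lin}\|_\infty\le\eta_t$. The constants below do not depend on $\delta$ or $\eta$.

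Consider an initial subinterval of $[0,t_*]$ on which $\|f_t\|_\infty\le2\eta_t$. There (14) gives $\|f_t\|_{C^{1/2}}\le C\eta_t$. Between times $t$ and $t'\le t+1$, characteristics move by $O(\eta_t)$. Apply (13) starting at time $t$. Removing the compositions with the flow costs $O(\eta_t^{3/2})$, and the other nonlinear terms cost $O(\eta_t^2)$. So, in the supremum norm,
$$f_{t'}=f_t+\int_t^{t'}\mathcal Lf_s\,ds+O(\eta_t^{3/2}).$$
Grönwall's inequality gives $f_{t'}=e^{(t'-t)\mathcal L}f_t+O(\eta_t^{3/2})$. Summing over unit time intervals,
$$\|f_t-f_t^{\rm lin}\|_\infty\le C\sum_{0\le k\le t}e^{5\sigma(t-k)/4}\,\eta_k^{3/2}\le C_1\eta_t^{3/2}.$$
Choose $\delta$ so that $C_1\sqrt\delta\le\frac14$. Then $\|f_t\|_\infty\le\frac54\eta_t$, which improves the assumed bound. By continuity, the solution and these estimates extend to $t_*$.

**Separation.** At time $t_*$ we have $\|f_{t_*}-\delta\operatorname{Re}f_*\|_\infty\le\delta/4$. Take a nonzero $\psi\ge0$ in $C_c^\infty$, supported where $\operatorname{Re}f_*>\frac12$. Then
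$$\int\psi\,d(P_{t_*}-Q)\ge\frac\delta4\int\psi\,dQ>0,$$
and the right side does not depend on $\eta$.

For laws with finite first moments, $D_E^2(P,Q)=c_d\int|\hat P(k)-\hat Q(k)|^2|k|^{-d-1}dk$, where hats denote characteristic functions (Székely & Rizzo, 2013). Cauchy–Schwarz gives $|\int\psi\,d(P-Q)|\le C_\psi D_E(P,Q)$. This proves the energy-distance bound. ∎
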